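# Selecting valid adjustment sets on arbitrary skeletons in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for selecting adjustment sets by conditional independence tests are exponential in a degree or a clique size of the causal directed acyclic graph (DAG). We study the problem under the prior of Hu and van der Pas, in which an arbitrary skeleton on $p$ vertices is oriented by a uniformly random ordering. For every fixed $\delta>0$, we give an algorithm using $p^{O(\log p)}$ tests and time. For all but an expected fraction $\delta$ of the treatments, it finds a set that is valid for every identifiable effect of that treatment on a descendant. It needs no sparsity and is not told the skeleton. We also prove that $p^{\Omega(\log p)}$ tests are necessary, even when the skeleton is known. Learning the Markov equivalence class under the same prior requires $2^{\Omega(p)}$ tests.

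## 1 Introduction

When the causal DAG is unknown, an adjustment set is usually selected by first learning the graph, or the part of it near the treatment. On dense graphs this can take exponentially many conditional independence (CI) tests. We ask whether that cost is unavoidable for typical causal orderings and typical treatments, with no restriction on the skeleton.

**Related work when the causal graph is known.** Valid adjustment sets are characterized for DAGs by Shpitser et al. (2010). Perković et al. (2018) do the same for Markov equivalence classes, represented by completed partially directed acyclic graphs (CPDAGs). Henckel et al. (2022) identify the optimal set, which has the smallest asymptotic variance in linear models.

**Related work when the causal graph is unknown.** The worst-case cost of the PC algorithm (Spirtes et al., 2000) is exponential in the maximum degree, as is that of the local method of Schubert et al. (2026). The cost of the method of Mokhtarian et al. (2021) is exponential in the maximum in-degree. Shiragur et al. (2024) learn a coarse ordered partition of the vertices with polynomially many tests, but its blocks can be large.

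The closest result is that of Franquesa Monés et al. (2026). They learn the CPDAG with $p^{O(s)}$ tests, where $s$ is the size of its largest undirected clique, and show that $2^{\Omega(s)}$ tests are needed. Equivalence classes are small for dense Erdős–Rényi skeletons (Katz et al., 2019). For general skeletons, however, $s$ can be linear in $p$ even under a random ordering.

Hu and van der Pas (2025) fix a skeleton, put a uniform prior on the ordering, and select sets by sampling graphs. In their experiments valid sets are found much more often than the correct equivalence class. Their theory bounds the cost of one sampling step, but not the number of steps.

**Our contribution.** We determine the complexity of selecting valid sets under this prior. The table gives the number of tests needed on the worst skeleton, for fixed small $\delta$. The exponential upper bounds come from exhaustive testing, and the rest is proved in Theorems 4.4 and 5.2.

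| Task | Ordering | Number of tests |
|---|---|---|
| Valid sets for all but $\delta p$ treatments | random | $p^{\Theta(\log p)}$ |
| An I-map whose spurious edges meet at most $\delta p$ vertices | random | $p^{\Theta(\delta^{-1}\log p)}$ |
| Valid sets for all but $\delta p$ treatments | worst case | $2^{\Theta(p)}$ |
| Valid sets for one prescribed treatment | random | $2^{\Theta(p)}$ |
| The CPDAG | random | $2^{\Theta(p)}$ |

To our knowledge, the first row is the first subexponential guarantee for adjustment that holds on every skeleton. The last three rows show that the random ordering and the exceptional treatments are both essential. Our algorithm also certifies almost all treatments whose parents are identifiable, and finds their optimal adjustment sets. Its certificates are correct for every DAG.

**Assumptions.** We consider one treatment and one outcome at a time, with no hidden variables. A CI test reports d-separation correctly, as it does for a faithful distribution in the large-sample limit. The skeleton is arbitrary. It is unknown in the upper bounds and known in the lower bounds.

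The intuition is as follows. A search that looks $g$ vertices ahead can be stopped by only one obstacle: a chain of $g$ vertices that can be permuted without leaving the equivalence class. Under a random ordering, such chains occur only near the beginning of the ordering or in nearly isolated cliques. Almost no vertex in such a clique has an identifiable effect that the search overlooks, and few vertices elsewhere depend on what the chains conceal.

## 2 Preliminaries

### 2.1 Definitions

Let $G$ be a DAG with skeleton $K$ on a set $V$ of $p\ge2$ vertices. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Each vertex is its own ancestor and descendant. Let $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$, let $N(v)$ be the set of neighbours of $v$ in $K$, and let $N[v]=N(v)\cup\{v\}$. Logarithms are natural.

A set is *ancestral* if it contains the parents of its members. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ non-adjacent. The *moral graph* is the skeleton with all such pairs $a,b$ joined. We write $a\perp b\mid X$ for d-separation. A DAG is an *I-map* of $G$ if all its d-separations hold in $G$, and its edges outside $K$ are *spurious*.

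Let $\mathrm{cn}(x,y)$ be the set of vertices other than $x$ on directed paths from $x$ to $y$, and let $\mathrm{forb}(x,y)=\mathrm{de}(\mathrm{cn}(x,y))\cup\{x\}$. A set $A\subseteq V\setminus\{x,y\}$ is *valid* if it avoids $\mathrm{forb}(x,y)$ and blocks all non-causal paths between $x$ and $y$. The optimal set is
$$\mathrm O(G,x,y)=\mathrm{pa}(\mathrm{cn}(x,y))\setminus\mathrm{forb}(x,y).$$

In an undirected graph, a vertex is *simplicial* if its neighbours form a clique. An ordering is *perfect* if the earlier neighbours of each vertex form a clique. We use the following standard facts.

- **(F1)** $a\perp b\mid X$ if and only if $X$ separates $a$ from $b$ in the moral graph of $G[\mathrm{an}(X\cup\{a,b\})]$ (Lauritzen, 1996).
- **(F2)** If $\mathrm{pa}(b)\subseteq X$, $a\notin X$, and $X\cup\{a\}$ avoids $\mathrm{de}(b)$, then $a\perp b\mid X$ (Lauritzen, 1996).
- **(F3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
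- **(F4)** A graph has a perfect ordering if and only if it is chordal. It then has one starting at any given vertex, and at most $p$ maximal cliques. These can be found in polynomial time (Tarjan and Yannakakis, 1984).
- **(F5)** A set is valid if and only if adjusting for it gives the interventional distribution for every positive density that factorizes over $G$. The set $\mathrm{pa}(x)$ is valid for every $y\notin\mathrm{fa}(x)$ (Shpitser et al., 2010; Perković et al., 2018).
- **(F6)** Suppose the CPDAG has a path from $x$ to $y$ that starts with an undirected edge and has no edge pointing back towards $x$. Then no set is valid in all DAGs of the class (Perković et al., 2018).

**Definition 2.1.** A pair $(x,y)$ with $y\in\mathrm{de}(x)\setminus\{x\}$ is *identifiable* if some set is valid for it in every DAG equivalent to $G$. A procedure that proposes one set for each pair *misses* $x$ if its proposal is invalid in $G$ for some identifiable pair $(x,y)$. A vertex is *compelled* if it has the same parents in every equivalent DAG.

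**Definition 2.2.** A *run* of length $g$ is a sequence $r_1,\dots,r_g$ with $\mathrm{pa}(r_{i+1})=\mathrm{fa}(r_i)$ for $i<g$.

Thus a run is a directed path of covered edges in the sense of Chickering (1995). We record a familiar way of producing equivalent DAGs.

**Lemma 2.3.** *Suppose $G[\Pi]$ has no v-structure, and all vertices of $\Pi$ have the same set $P$ of parents outside $\Pi$. For every $x\in\Pi$, there is an equivalent DAG in which $\mathrm{pa}(x)=P$. In particular, all edges within a run are undirected in the CPDAG.*

*Proof.* A topological ordering is perfect for $K[\Pi]$. By (F4), we can reorient $K[\Pi]$ along a perfect ordering starting at $x$. A new directed cycle would have to leave $\Pi$ and return through $P$. Since each vertex of $P$ is a parent of all of $\Pi$, this would give a cycle in $G$.

Both before and after the change, the v-structures at a vertex of $\Pi$ correspond exactly to the non-adjacent pairs in $P$. Other v-structures are unchanged, so (F3) applies. ∎

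### 2.2 Bayesian set-up

Fix any graph $K$. Give its vertices independent uniform times $U_v\in[0,1]$, and direct each edge towards its later endpoint. We call this the *random ordering*. It is the prior of Hu and van der Pas (2025) before they condition on $x$ preceding $y$, which at most doubles any probability. Since $K$ is arbitrary, our upper bounds also cover every random skeleton that is independent of the ordering.

Let $W_v=\{w:U_w\le U_v\}$. Given $\varepsilon\in(0,1/2]$, call $v$ *early* if $U_v<\varepsilon$, and *late* otherwise. A run or v-structure is late if all its vertices are.

If a run ends at $t=r_g$, then $r_1,\dots,r_{g-1}$ are the $g-1$ neighbours of $t$ that immediately precede it, and
$$\mathrm{fa}(r_i)=N[t]\cap W_{r_i}.\tag{1}$$

### 2.3 Why not learn the CPDAG first?

The following skeleton hides its orientations in a few large conditioning sets.

**Example 2.4.** Let $V=\Gamma\cup\Lambda$, where $\Gamma$ is a clique, $\Lambda$ is an independent set, and all edges between them are present. For any ordering:

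1. If $a,b\in\Lambda$, $a$ precedes $b$, and $a\perp b\mid X$, then $X\cap\Gamma=\mathrm{pa}(b)$. Indeed, $c\in\Gamma$ is a collider on the path $a,c,b$ exactly when it follows $b$.
2. If $x\in\Lambda$ precedes $y\in\Gamma$, then every valid set $A$ has $A\cap\Gamma=\mathrm{pa}(x)$. The vertices of $\Gamma$ before $x$ are common parents of $x$ and $y$, and those after $x$ are forbidden.
3. If $x\in\Lambda$ has a parent $c$ preceded by two vertices $a,a'\in\Lambda$, then $x$ is compelled. The v-structure $a\to c\leftarrow a'$ forces $c\to x$. Each child of $x$ is the collider of a v-structure with $a$ and $x$. Reversing another edge $c'\to x$ would force $a\to c'$ by acyclicity and create a v-structure.

When $|\Lambda|=10$, the parent sets of the vertices in $\Lambda$ are typically separated by gaps of size $\Omega(p)$. Section 5 shows that finding them takes exponentially many tests. Yet these ten vertices are a vanishing fraction of all treatments.

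## 3 Runs and v-structures when the ordering is random

The results of this section do not refer to an algorithm. They hold for every skeleton.

### 3.1 Hidden vertices

Fix $g\ge2$. Call a vertex *hidden* if it belongs to a non-adjacent pair inside $\mathrm{fa}(r_1)$ for some run $r_1,\dots,r_g$.

**Lemma 3.1.** *Let $0<\gamma\le1/2$. With probability at least $1-pe^{-\gamma(g-1)}$, at most $2\gamma p$ vertices are hidden.*

*Proof.* For a run ending at $t$, call $u\in\mathrm{fa}(r_1)$ *odd* if $N[u]\cap W_{r_1}\ne\mathrm{fa}(r_1)$. Both members of a non-adjacent pair in $\mathrm{fa}(r_1)$ are odd.

Fix $t$ and condition on $W_t$. Reveal the vertices before $t$ from last to first. When the unrevealed set is $W$, put
$$D(W)=\{u\in N(t)\cap W:\ N[u]\cap W\ne N(t)\cap W\}.$$
This set can only shrink as $W$ shrinks. Given that the next revealed vertex is in $N(t)$, it is uniform on $N(t)\cap W$.

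Suppose $t$ ends a run with more than $\gamma|\mathrm{fa}(t)|$ odd vertices. By (1), the odd vertices form $D(W_{r_1})$, and $r_i\notin D(W_{r_i})$ for $i<g$. So each of the first $g-1$ draws from $N(t)$ avoided a set of conditional probability greater than $\gamma$. This has probability at most $(1-\gamma)^{g-1}$. By a union bound, we may assume that it happens for no $t$.

Keep one run for each inclusion-maximal set among the sets $\mathrm{fa}(r_1)$. Every hidden vertex is odd for a kept run. For a kept run, let $d$ be the number of odd vertices and let $E$ be the rest of $\mathrm{fa}(t)$. Then $d\le\gamma(d+|E|)$, so $d\le2\gamma|E|$.

Every $z\in E$ satisfies $N[z]\cap W_{r_1}=\mathrm{fa}(r_1)$. If two kept runs shared such a vertex, their sets $\mathrm{fa}(r_1)$ would be nested. Hence the sets $E$ are disjoint, and summing proves the claim. ∎

### 3.2 Islands

**Definition 3.2.** For $T\subseteq V$, let $\partial T$ be the set of vertices outside $T$ with a neighbour in $T$. Given $\eta\in(0,1/10]$, an *island* is a clique $T$ of $K$ with $|\partial T|+1\le\eta|T|$.

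Fix a maximal family $\mathcal T$ of disjoint islands, and put
$$I=\bigcup_{T\in\mathcal T}T,\qquad M=\bigcup_{T\in\mathcal T}\partial T.$$
These sets do not depend on the ordering, and $|M|\le\eta p$.

**Lemma 3.3.** *Let $g\ge4/\eta$. With probability at least $1-pe^{-\eta\varepsilon(g-1)/32}$, every late run of length $g$ meets $I$.*

*Proof.* Fix the last vertex $t$ of the run, and let $n=|N[t]|$. We may assume $n\ge g$. A *defect* is either a non-adjacent pair inside $N[t]$, or an edge with exactly one endpoint in $N[t]$. Take a maximal family of disjoint defects, of size $\mu$.

*Case 1: $\mu\ge\eta n/8$.* Write each chosen defect as $(u,u')$ with $u\in N(t)$. If $u$ is late and $u'$ is early, then (1) shows that $u$ is not in a run ending at $t$. The number $Y$ of such defects is binomial with parameters $\mu$ and $\varepsilon(1-\varepsilon)$.

Given which vertices are late, their order is uniform. So the probability that $t$ ends a late run is at most
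$$\mathbb E\,e^{-(g-1)Y/n}\le\exp\{-\mu\varepsilon(1-\varepsilon)(1-e^{-(g-1)/n})\}\le e^{-\eta\varepsilon(g-1)/32}.$$
The last step uses $1-e^{-z}\ge z/2$ on $[0,1]$.

*Case 2: $\mu<\eta n/8$.* The chosen defects have fewer than $\eta n/4$ endpoints, and these meet every defect. Deleting them from $N[t]$ leaves a clique $T'$ with $|T'|\ge(1-\eta/4)n$ and $|\partial T'|<\eta n/4$. Since $1\le\eta n/4$, it is an island.

By maximality, $T'$ shares a vertex with some $T\in\mathcal T$. Both are cliques, so $T\subseteq T'\cup\partial T'$ and $T'\subseteq T\cup\partial T$. Thus $|T|\le2n$ and $|T'\setminus T|\le2\eta n$, which gives $|T\cap N(t)|\ge n/2$. The $g-1$ neighbours preceding $t$ therefore avoid $T$ with probability at most $2^{-(g-1)}$.

A union bound over $t$ completes the proof. ∎

### 3.3 How far an obstruction spreads

Lemma 3.3 says nothing about early runs. The next lemma lets us ignore them.

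**Lemma 3.4.** *For every $x$, the probability that $G[\mathrm{an}(x)]$ has a v-structure but no late v-structure is at most $\varepsilon$.*

*Proof.* Let $R_v=(U_x-U_v)\bmod1$. These variables are jointly independent of $U_x$. Orient $K$ by decreasing $R_v$, so that $x$ is last. In this auxiliary DAG, let $\Delta$ be the minimum of $\max(R_a,R_b)$ over v-structures $a\to c\leftarrow b$ among the ancestors of $x$. Put $\Delta=\infty$ if there are none.

The set $W_x=\{v:R_v\le U_x\}$ is a final segment of the auxiliary ordering, and the two orderings agree on it. So $G[\mathrm{an}(x)]$ has a v-structure exactly when $\Delta\le U_x$, and a late one exactly when $\Delta\le U_x-\varepsilon$. The claim follows because $\Delta$ is independent of $U_x$. ∎

For $L\subseteq V$ and $u\notin L$, say that $x\in L$ *hangs from* $u$ if both of the following hold:

- the set $\mathrm{pa}(u)\cap L$ is a clique, possibly empty;
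- the ancestors of $x$ in $G[L]$ are the vertices of a directed path $x_1\to\dots\to x_m=x$ with $u\to x_1$.

**Lemma 3.5.** *For fixed $L$ and $u$, the expected number of vertices hanging from $u$ is at most $2$.*

*Proof.* Take all neighbourhoods in $K[L\cup\{u\}]$. For a path $u=x_0,x_1,\dots,x_m$ and $i\ge1$, put
$$d_i=|N[x_i]\setminus\{x_0,\dots,x_{i-1}\}|,\qquad Z_i=\bigcup_{j\ge i}N[x_j]\setminus\{x_0,\dots,x_{i-1}\}.$$

Consider a walk that chooses uniformly from $N[x_i]\setminus\{x_0,\dots,x_{i-1}\}$ and stops when it chooses $x_i$ itself. Its outcomes show that, for each fixed $x_1$,
$$\sum_{m,\,x_2,\dots,x_m}\ \prod_{i=1}^m d_i^{-1}\le1.\tag{2}$$

If the path witnesses that $x_m$ hangs from $u$, then $x_i$ is first in $Z_i$ for every $i\ge1$. We will also specify the first elements of one or two larger sets. In a decreasing sequence of sets, each omitting the specified element of its predecessor, these events are independent.

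If $u$ has no parent in $L$, then $u$ is first in $N[u]\cup Z_1$. The joint probability is at most $|N[u]|^{-1}\prod_i d_i^{-1}$. By (2), these probabilities sum to at most one.

Otherwise, let $w$ be the earliest parent of $u$ in $L$, and put $Y_w=N(u)\setminus N[w]$. Then $w\notin Z_1$, so $x_1\in Y_w$. Since the parents of $u$ form a clique, $u$ is first in $Z_0=\{u\}\cup Y_w\cup Z_1$. Also $w$ is first in $N[u]\cup Z_0$. The joint probability is at most $|N[u]|^{-1}|Y_w|^{-1}\prod_i d_i^{-1}$. Summing over the rest of the path, then $x_1\in Y_w$, and then $w$ again gives at most one. ∎

## 4 Algorithmic considerations

### 4.1 Algorithm

We refine an ordered partition of $V$, keeping each union of initial blocks ancestral. This form of output, and the collider test in Step 3, follow Shiragur et al. (2024) and Franquesa Monés et al. (2026). Using moral graphs to choose tests is related to Mokhtarian et al. (2021). The family in Step 2 is designed so that only a long run can stop the refinement.

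> **Algorithm 1.** Input: an integer $g\ge2$ and access to CI tests.
>
> Start with the single block $V$. While some block $B$ is not final, let $S$ be the union of the earlier blocks, put $W=S\cup B$, and proceed as follows.
>
> 1. Form a graph $H$ on $W$. Join all pairs in $S$. Join any other pair $a,b$ if $a\not\perp b\mid W\setminus\{a,b\}$.
> 2. Form a family $\mathcal Z$ consisting of:
>    - the set $S$;
>    - for each non-adjacent pair $h,w$ of $H$, a set $Z_{hw}$ obtained from $W$ by repeatedly deleting a simplicial vertex other than $h,w$, until none remains;
>    - if $H$ is chordal, all sets $Q\setminus R$, where $Q$ is a maximal clique, $R\subseteq Q$ and $|R|<g$.
> 3. Look for an edge $ab$ of $H$ with $b\in B$, and a set $Z\in\mathcal Z$, such that $a\perp b\mid X$ for $X=Z\setminus\{a,b\}$. If found, put
> $$D=\{v\in B\setminus(X\cup\{a,b\}):\ a\not\perp b\mid X\cup\{v\}\}.$$
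> 4. Otherwise, if some $a\in S$ is adjacent in $H$ to some but not all of $B$, let $D$ be its non-neighbours in $B$. Failing that, if $H[B]$ is disconnected, let $D$ be one component.
> 5. If $D$ was defined, replace $B$ by $B\setminus D$ followed by $D$. Otherwise declare $B$ final, and let $P_B$ be the common set of $H$-neighbours that its vertices have in $S$.
>
> **Output.** For $x\in B$, propose $A(x)=P_B$ for every outcome outside $P_B$. Call $x$ *certified* if $B=\{x\}$. Return also the DAG $\hat G$ that has all edges from $P_B$ to $B$ and orients each $H[B]$ along some perfect ordering.

When $W$ is ancestral, (F1) shows that $H$ is the moral graph of $G[W]$ with $S$ completed to a clique. Fix any topological ordering of $G$. Let $\prec$ list $S$ and then $B$, each in that ordering.

**Lemma 4.1.** *Suppose $S$ and $W$ are ancestral.*

1. *If Step 3 finds no independence, then $\prec$ is perfect for $H$.*
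2. *If $B$ is split, then $\emptyset\ne D\ne B$ and $W\setminus D$ is ancestral.*

*Proof.* For the first claim, suppose that $b$ is the last vertex with two non-adjacent earlier neighbours $h,w$ in $H$. Then $b\in B$, since $S$ is a clique. Put $Z=Z_{hw}$. The vertex $b$ is never simplicial during the deletions, so $b\in Z$. It is last in $Z$, because a later last vertex would be simplicial.

No path of $H$ joins $h$ to $w$ with its interior outside $Z$. Indeed, a shortest such path is induced, so the first of its interior vertices to be deleted was not simplicial.

Step 3 found both $h\not\perp b\mid Z\setminus\{h,b\}$ and $w\not\perp b\mid Z\setminus\{w,b\}$. By (F1), the moral graph of $G[\mathrm{an}(Z)]$ has paths from $b$ to $h$ and to $w$ with interiors outside $Z$. As $b$ has no child in $\mathrm{an}(Z)$, each path first visits a parent of $b$. These two parents are equal or adjacent in $H$. Joining the paths there and omitting $b$ gives a contradiction.

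For the second claim, consider first Step 3. The vertices $a,b$ are non-adjacent in $G$ but adjacent in $H$, so they have a common child $c\in B$. Their independence implies $c\notin X$, and then $c\in D$. Also $b\notin D$.

Let $v\in D$ have a child $v'\in B$. By (F1), $v\notin\mathrm{an}(X\cup\{a,b\})$, and hence $v'\notin\mathrm{an}(X\cup\{a,b,v\})$. A path between $a$ and $b$ that is open given $X\cup\{v\}$ lies in this latter set, so it avoids $v'$. Its colliders are ancestors of $X\cup\{v'\}$. It is therefore open given $X\cup\{v'\}$, and $v'\in D$.

In Step 4, suppose $v\to v'$ inside $B$. If $a\in S$ is adjacent to $v'$ in $H$, perfection makes it adjacent to $v$. So the non-neighbours of $a$ are closed under taking children in $B$. The same is true of a component of $H[B]$. ∎

By induction, $S$ and $W$ are always ancestral. At most $2p-1$ blocks are examined, and $|\mathcal Z|=O(p^g)$ for each. Thus Algorithm 1 uses $O(p^{g+3})$ tests and $p^{g+O(1)}$ time.

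### 4.2 The final blocks

Let $B$ be final, with first vertex $s$. For $v\in B$, let $Q_v$ consist of $P_B$, the vertex $v$, and its earlier neighbours in $H[B]$. By Lemma 4.1, $Q_v$ is a clique of $H$, and it contains $\mathrm{fa}(v)$. Call $v$ *blurred* if $Q_v\ne\mathrm{fa}(v)$. Call a block blurred if it contains a blurred vertex.

**Proposition 4.2.** *The following hold for every topological ordering of $G$.*

1. *We have $\mathrm{pa}(s)=P_B$, and every other vertex of $B$ has a parent in $B$.*
2. *If $b\in B$ is blurred, then $B$ contains a run $r_1,\dots,r_g$ with $Q_b\subseteq\mathrm{pa}(r_1)$.*

*Proof.* Suppose $v\in B$ has no parent in $B$. Any $a\in Q_v\setminus\mathrm{fa}(v)$ would satisfy $a\perp v\mid S\setminus\{a\}$ by (F2), and Step 3 would split $B$. So $Q_v=\mathrm{fa}(v)$, which gives $\mathrm{pa}(s)=P_B$.

If $v\ne s$, take a shortest path from $s$ to $v$ in $H[B]$. By perfection its last vertex in the ordering is not interior, so it is $v$. Thus $v$ has an earlier neighbour in $H[B]$, contradicting $Q_v=\mathrm{fa}(v)$. This proves the first claim.

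For the second, suppose $c\in B$ and $Q_c$ is not a maximal clique. Let $c'$ be the $\prec$-first vertex outside $Q_c$ that is adjacent in $H$ to all of $Q_c$. Then $c\prec c'$, so $Q_c\subseteq Q_{c'}$. Minimality gives $Q_{c'}=Q_c\cup\{c'\}$.

Starting from $c_0=b$, we obtain $c_0,\dots,c_m\in B$ with $Q_{c_i}=Q_{c_{i-1}}\cup\{c_i\}$ and $Q_{c_m}$ maximal. If $m-i<g$, then $Q_{c_i}\in\mathcal Z$. Such a vertex $c_i$ cannot be blurred, since (F2) would give an independence in Step 3. Therefore $m\ge g$, and the last $g$ vertices form the required run. ∎

In particular, $P_B$ precedes all of $B$. Every blurred vertex is hidden, and there are at most $p/g$ blurred blocks.

**Proposition 4.3.** *For every DAG $G$, the output $\hat G$ is an I-map, and both endpoints of each spurious edge are hidden. If $x$ is certified, then $A(x)=\mathrm{pa}_G(x)$ and $\mathrm{de}_{\hat G}(x)=\mathrm{de}_G(x)$. Moreover, for every $y\in\mathrm{de}(x)\setminus\{x\}$,*
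$$\mathrm O(\hat G,x,y)=\mathrm O(G,x,y).$$

*Proof.* The DAG with families $Q_v$ contains $G$. It has the same skeleton as $\hat G$. In both, the v-structures at $v\in B$ correspond to the non-adjacent pairs in $P_B$. So they are equivalent, and $\hat G$ is an I-map. The endpoints of a spurious edge lie in $Q_b$ for a blurred $b$, so Proposition 4.2 shows that they are hidden.

In both $G$ and $\hat G$, all edges entering a block $B$ come from $P_B$. In both, the first vertex of $B$ has parent set $P_B$ and is an ancestor of all of $B$. Draw an arrow from $B'$ to $B$ when $P_B$ meets $B'$. If $\{x\}$ is a block, then in either DAG $\mathrm{de}(x)$ is the union of the blocks reachable from it.

Let $\mathcal B$ be the set of blocks other than $\{x\}$ on directed paths from $\{x\}$ to the block of $y$. In either DAG, $\mathrm{cn}(x,y)$ lies in their union and contains the first vertex of each. A parent of $\mathrm{cn}(x,y)$ is forbidden exactly when it descends from $x$. So both optimal sets equal $\bigcup_{B\in\mathcal B}P_B\setminus\mathrm{de}(x)$. ∎

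If $G$ has no run of length $g$, then $\hat G$ is equivalent to $G$. A run is an undirected clique of the CPDAG, so a suitable $g$ recovers the upper bound of Franquesa Monés et al. (2026).

### 4.3 Complexity bound and consistency

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $K$ be any skeleton, oriented by the random ordering, and let $0<\delta\le1$. Run Algorithm 1, which uses $O(p^{g+3})$ tests and $p^{g+O(1)}$ time.*

1. *If $g\ge1+4\delta^{-1}\log p$, then with probability at least $1-1/p$ the spurious edges of $\hat G$ meet at most $\delta p$ vertices.*
2. *If $g\ge C\delta^{-4}\log p$, then*
$$\mathbb E\,\#\{x:\ x\text{ is missed, or is compelled but not certified}\}\le\delta p.$$

*Proof.* The first claim follows from Proposition 4.3 and Lemma 3.1 with $\gamma=\delta/2$.

For the second, set
$$\varepsilon=\delta/11,\qquad k=\lceil\varepsilon^{-2}\rceil,\qquad\eta=\varepsilon/k.$$
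Let $\mathcal E$ be the event that at most $\eta p$ vertices are hidden and every late run of length $g$ meets $I$. For large enough $C$, we have $g\ge4/\eta$ and $\mathbb P(\mathcal E)\ge1-\varepsilon$. This follows from Lemmas 3.1 and 3.3 when $\delta\ge1/p$. When $\delta<1/p$, we have $g>p$ and there are no such runs.

**Step 1: reduction to incorrect vertices.** Call $x$ *correct* if $A(x)$ is its parent set in some equivalent DAG $G'$.

A correct vertex is not missed. To see this, let $(x,y)$ be identifiable, with $A^*$ valid in both $G$ and $G'$. By (F5), $A(x)$ and $A^*$ give the same adjustment formula for every positive density factorizing over $G'$. These are also the densities factorizing over $G$, so $A(x)$ is valid in $G$.

Suppose $x\in B$ is correct and compelled but not certified. Then $\mathrm{pa}_G(x)=P_B$, so $x$ is first in $B$. If $B$ were not blurred, its first two vertices would form a run, and $x$ would not be compelled. Hence there are at most $p/g$ such vertices.

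It remains to count incorrect vertices that are compelled or have an identifiable pair. Call these *bad*.

**Step 2: spines.** For $v\in B\setminus\{s\}$, let $\ell(v)$ be the latest vertex of $Q_v\setminus\{v\}$. Since $Q_v$ is a clique of $H$, we have $Q_v\setminus\{v\}\subseteq Q_{\ell(v)}$. The *spine* of $v$ is the sequence $v,\ell(v),\ell(\ell(v)),\dots,s$. Chickering (1995) follows latest parents in a similar way to label compelled edges. Iterating the inclusion gives
$$u\text{ on the spine of }v,\quad w\in Q_v,\quad U_w\le U_u\quad\Longrightarrow\quad w\in Q_u.\tag{3}$$
It also shows that the spine of $v$ contains $Q_v\cap B$, and hence $\mathrm{an}(v)\cap B$.

If the spine of $x$ has no blurred vertex, Lemma 2.3 applied to it shows that $x$ is correct. If $G[\mathrm{an}(x)]$ has no v-structure, that lemma gives an equivalent DAG in which $x$ has no parents. The algorithm has the same output on this DAG. Applying Proposition 4.2 with $x$ first gives $A(x)=\emptyset$, so $x$ is again correct.

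Thus an incorrect vertex has both a blurred vertex on its spine and a v-structure among its ancestors.

**Step 3: incorrect vertices outside the islands.** Put $J=I\cup M$, and let $L$ be the set of late vertices outside $J$. Work on $\mathcal E$.

If $b$ is late and blurred, the run given by Proposition 4.2 is late. It therefore contains a vertex of $I$, which is adjacent to all of $Q_b$. Hence
$$b\text{ late and blurred}\quad\Longrightarrow\quad Q_b\subseteq J.\tag{4}$$
In particular, no vertex of $L$ is blurred.

Let $x\notin J$ be incorrect. By Lemma 3.4, after discarding an expected number of at most $\varepsilon p$ vertices, we may assume that $G[\mathrm{an}(x)]$ has a late v-structure.

We claim that the spine of $x$ has a *late* blurred vertex $b$. This is clear if the first vertex $s$ of its block $B$ is late. If $s$ is early, so are all ancestors of $x$ outside $B$, because they are ancestors of $P_B=\mathrm{pa}(s)$. The late v-structure then lies on the spine. Its two parents are adjacent in $H$, so the later one is blurred. This proves the claim, and shows that $x\in L$.

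Let $v$ be on the spine and no earlier than $b$. By (3) and (4), every parent of $v$ in $L$ is later than $b$, and hence is on the spine. Any two such parents are adjacent in $H$. Neither is blurred, so they are adjacent in $K$. Thus $\mathrm{pa}(v)\cap L$ is a clique.

Starting at $x$, repeatedly move to the latest parent in $L$. By the clique property, the resulting path $x_1\to\dots\to x_m=x$ contains all ancestors of $x$ in $G[L]$.

Let $u=\ell(x_1)$. This is a parent of $x_1$, because $x_1$ is not blurred. It is no earlier than $b$, so it is late and $\mathrm{pa}(u)\cap L$ is a clique. It is not in $L$, so it is in $J$. Since its neighbour $x_1$ is outside $J$, we have $u\notin I$ and hence $u\in M$. Therefore $x$ hangs from a late vertex of $M$.

Conditional on the set of late vertices, their order is uniform. Lemma 3.5 bounds the expected number of all such hanging vertices by $2|M|$. Counting $M$ itself as well, the incorrect vertices outside $I$ contribute at most $(\varepsilon+3\eta)p$ in expectation on $\mathcal E$.

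**Step 4: bad vertices inside the islands.** Divide each $T\in\mathcal T$, in time order, into consecutive groups of $k$ vertices and at most one shorter group. Groups that are entirely early contain at most $\varepsilon p$ vertices in expectation. Set these aside, together with groups of the following five kinds.

(a) The shorter group, and the group containing both early and late vertices. There are at most two per island.

(b) Groups with a vertex of $\partial T$ occurring between two members. There are at most $|\partial T|$ in $T$.

(c) Groups containing a blurred vertex. On $\mathcal E$, there are at most $\eta p$ in total.

(d) Groups that meet a blurred block $B$ without lying in it. Since $T$ is a clique, $T\cap B$ is consecutive in $T$, so each pair $(T,B)$ gives at most two groups. Since $G[B]$ is connected, a block meeting $T$ either lies in $T$ or meets $\partial T$. There are therefore at most $2p/g+2\sum_T|\partial T|$ such groups.

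(e) Groups inside one block $B$, with no blurred member, that are preceded by a vertex $z\in\partial T$ adjacent to some but not all members. Here $z\in Q_v$ for some but not all members $v$, so $z\notin P_B$ and $z\in B$. Among the vertices of $T\cap B$ later than $z$, those with $z\in Q_v$ form an initial segment, by perfection. The group straddles the end of this segment. So each $z$ accounts for at most one group in $T$.

Altogether, the number of these groups is at most
$$\sum_{T\in\mathcal T}(4|\partial T|+2)+\eta p+2p/g\le6\eta p.$$
They contain at most $6k\eta p=6\varepsilon p$ vertices.

Now consider a remaining group that contains a bad vertex. It is late and lies in one blurred block. Let $\Sigma\subseteq\partial T$ be the set of vertices adjacent to some but not all of its members. As the group is not of kind (b) or (e), it is a run, and all of $\Sigma$ follows it. By Lemma 2.3, its edges are undirected in the CPDAG, so no member is compelled.

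Suppose a member $x$ has an identifiable pair $(x,y)$, and take a directed path $x\to c\to\dots\to y$, possibly with $c=y$. If it contained another member $w$, the undirected edge $x-w$ followed by the rest of the path would contradict (F6). So $c$ is outside the group. It lies in $T\cup\partial T$, and hence follows the whole group.

If another member $w$ were adjacent to $c$, the path $x,w,c,\dots,y$ would again contradict (F6). Thus $c\in\Sigma$, and $x$ is its only neighbour in the group. The group therefore has at most $|\Sigma|$ bad vertices.

Condition only on the times of the vertices in $T$. This fixes the groups and their sets $\Sigma$, while the times in $\Sigma$ remain independent and uniform. A group can contribute to this last count only if all of $\Sigma$ is late. Its expected contribution is at most
$$|\Sigma|(1-\varepsilon)^{|\Sigma|}\le1/\varepsilon.$$
There are at most $p/k$ full groups, so together they contribute at most $p/(k\varepsilon)\le\varepsilon p$.

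**Step 5: conclusion.** Add the contributions of Steps 1, 3 and 4, and at most $\varepsilon p$ for the failure of $\mathcal E$. The expectation in the theorem is at most
$$p/g+(\varepsilon+3\eta)p+8\varepsilon p+\varepsilon p\le11\varepsilon p=\delta p.\qquad∎$$

## 5 Lower bounds with a known skeleton

In this section an algorithm is told the skeleton. It may be adaptive and randomized, and may test independence between sets of variables. Hiding a conditioning set in a large clique is the idea behind the lower bounds of Zhang et al. (2024) and Franquesa Monés et al. (2026). Here two gaps of logarithmic length, which a random ordering produces by itself, conceal a constant fraction of all treatments.

**Lemma 5.1.** *In Example 2.4, fix the positions of the vertices of $\Lambda$, and place $\Gamma$ uniformly in the other positions. Let $\mathcal J$ be an interval containing $n$ positions of $\Gamma$, which begins and ends with $h$ consecutive such positions. Call a set $X$ a* hit *if $X\cap\Gamma=\mathrm{pa}(x)$ for some $x\in\Lambda$ placed in $\mathcal J$.*

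*An algorithm with at most $q$ conditioning sets and output sets in total produces a hit with probability at most $q/\binom nh$.*

*Proof.* Condition on the algorithm's randomness and on the placement outside $\mathcal J$. For a fixed set to be a hit, its intersection with the $n$ remaining vertices of $\Gamma$ must be an initial segment of them, of size $j\in[h,n-h]$. This has probability $1/\binom nj\le1/\binom nh$.

A test whose conditioning set $X$ is not a hit has a predetermined answer. Indeed, d-separation of sets is d-separation of all pairs, and only pairs in $\Lambda$ can be separated. If the later vertex $b$ of such a pair is in $\mathcal J$, Example 2.4 shows that the pair is dependent. If $b$ is outside $\mathcal J$, independence requires $X\cap\Gamma$ to equal the known set $\mathrm{pa}(b)$. Then $X$ contains all or none of the $n$ shuffled vertices, so the answer does not depend on their order.

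Until its first hit, the algorithm therefore follows one fixed sequence of at most $q$ sets. A union bound finishes the proof. ∎

**Theorem 5.2.** *Fix $0<\delta\le1/16$, and let $p\to\infty$.*

1. *There is a skeleton on which, under the random ordering, every algorithm using at most $p^{\log p/(20\delta)}$ tests misses at least $\frac32\delta p$ treatments with probability $1-o(1)$. It returns an I-map whose spurious edges meet at most $\delta p$ vertices with probability $o(1)$.*
2. *On the same skeleton, every algorithm using at most $2^{p/2}$ tests misses at least $3\delta p$ treatments with probability $1-o(1)$ for some ordering.*
3. *There are an absolute constant $c>0$, a skeleton and a vertex $x$ with the following property. Under the random ordering, every algorithm using at most $2^{cp}$ tests both misses $x$ and fails to return the CPDAG, with probability at least $2/3$.*

*Proof.* We use Example 2.4. The output sets are the at most $p^2$ proposed adjustment sets and the $p$ parent sets of any returned graph.

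For the first claim, take $|\Lambda|=\lfloor4\delta p\rfloor$ and $h=\lfloor\log p/(16\delta)\rfloor$. Divide the positions in $(p/8,p/4]$ into windows of length $h$, and reveal them in order. For large $p$, each position is occupied by $\Gamma$ with conditional probability at least $1-5\delta\ge e^{-8\delta}$. Each window therefore avoids $\Lambda$ with conditional probability at least $p^{-1/2}$. With probability $1-o(1)$ some window does so, and likewise in $(3p/4,7p/8]$. Let $\mathcal J$ extend from the first of these two windows to the second.

With probability $1-o(1)$, the first $p/8$ positions contain two vertices of $\Lambda$. With the same probability, the middle half contains at least $\frac32\delta p$ vertices of $\Lambda$ and $p/4$ vertices of $\Gamma$. All these events depend only on the positions of $\Lambda$. On them,
$$\binom nh\ge\Big(\frac p{4h}\Big)^h=p^{(1-o(1))\log p/(16\delta)}.$$
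By Lemma 5.1, the probability of a hit is $o(1)$.

Every $x\in\Lambda$ in $\mathcal J$ is compelled and has a child $y\in\Gamma$. The pair $(x,y)$ is identifiable, and every valid set for it is a hit. Without a hit, all these treatments are missed.

Similarly, an I-map whose spurious edges meet at most $\delta p$ vertices leaves two of these treatments non-adjacent. The parent set of one of them in the I-map separates the pair, so it is a hit.

For the second claim, place two vertices of $\Lambda$ first, then $h=\lfloor|\Gamma|/2\rfloor$ vertices of $\Gamma$, then the rest of $\Lambda$, and then the rest of $\Gamma$. Shuffle $\Gamma$ uniformly, and let $\mathcal J$ contain all but the first two positions. Now $\binom nh\ge2^{3p/4}/(p+1)$. So $|\Lambda|-2$ treatments are missed with probability $1-o(1)$. Averaging gives a fixed ordering with this property.

For the third claim, take $|\Lambda|=10$ and $x\in\Lambda$. With probability $0.8$, at least two vertices of $\Lambda$ precede $x$. For small enough $c$, with probability at least $0.9$ there are $h=\lceil2cp\rceil$ positions of $\Gamma$ immediately on each side of $x$. Let $\mathcal J$ consist of these positions and that of $x$. Since $\binom{2h}h\ge2^{2cp}$, with probability at least $0.7-o(1)$ the vertex $x$ is compelled, has a child in $\Gamma$, and no hit is produced. Both a valid set and the parent set of $x$ in the CPDAG would be hits. ∎

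## 6 Discussion

Under a uniform prior on orderings, selecting valid adjustment sets for almost all treatments takes $p^{\Theta(\log p)}$ tests on the worst skeleton, whereas learning the equivalence class takes exponentially many. This gives a precise form to the gap between the two tasks observed by Hu and van der Pas (2025). It also shows that knowing the skeleton does not change the order of the worst-case exponent.

The results concern the number of tests, and we have not bounded the number of observations. The sequence of tests is determined by $G$, so the guarantees carry over whenever all tests in that sequence are answered correctly. The sample size needed for this depends on the strength of the dependencies, and the conditioning sets can be large. The lower bounds do not cover methods that use numerical scores or parametric assumptions.

For approximate recovery of the graph, the exponent $\delta^{-1}\log p$ is optimal up to a constant factor. For adjustment, the optimal exponent lies between constant multiples of $\delta^{-1}\log p$ and $\delta^{-4}\log p$. Closing this gap, and allowing hidden variables, remain open.
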